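# One Energy Function for All Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformer layers are often explained as descent steps on an energy. The known explanations need symmetric or tied weights, and their simplest instance is best known for collapsing all tokens to a point. We ask whether the forward pass of an arbitrary Transformer can nevertheless be obtained from energy descent. We show that it can, and that one parameter-free energy suffices: $E(Y)=-\sum_{i,j}\exp(-\|y_i-y_j\|^2/2)$, whose descent step is softmax self-attention with identity weights. Given any Transformer, we append polynomially many fixed tokens and logarithmically many coordinates to its input. Under descent on $E$, the original tokens then reproduce every layer, to inverse-polynomial accuracy and in polynomially many steps. The same holds for gradient flow and for the standard clustering model of self-attention on the sphere, so these dynamics can evaluate arbitrary Boolean circuits. If a ReLU and one positive semidefinite weight matrix are allowed, the overhead for ReLU encoders falls to a constant factor in attention maps and, at usual depths, in parameters.

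## 1 Introduction

The unfolded optimization perspective reads the layers of a network as the iterations of an algorithm that lowers an energy. Yang, Huang and Wipf [1] asked whether the Transformer admits such a reading. They derived softmax self-attention from an explicit interaction energy. They also treated a simplified full layer with shared symmetric weights, obtaining descent outside an exceptional region. General asymmetric weights were left for future work.

This leaves the scope of the perspective unclear. Practical Transformers have many heads, masks, normalization, and unrelated weights in different layers. Attention layers that descend an energy could be a much weaker class, good for smoothing and clustering but little else.

We show that they are not weaker, provided the state may be enlarged. Our contributions are as follows.

- Section 3 shows that descent on the parameter-free energy of [1] can be programmed. Suitably placed extra tokens make it execute any sequence of arithmetic instructions on the remaining tokens.
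- Section 4 gives the main result, Theorem 4.1: this one energy reproduces every Transformer, layer by layer, with polynomial overhead. Heterogeneous layers, nonlinear activations and asymmetric weights, which are Challenges 2–4 of [1], all reduce to plain self-attention.
- Section 5 shows that a layer with a ReLU and one positive semidefinite (PSD) matrix descends an explicit energy on its whole domain and simulates multi-head encoders at much lower cost.
- Section 6 derives a hardness result for clustering dynamics and shows that the token norms in Theorem 4.1 are optimal up to a constant factor.

All proofs are in the appendices.

## 2 Brief Background on Energy Descent and Self-Attention

### 2.1 Mathematical Formulation

Let the tokens $y_1,\dots,y_N\in\mathbb R^D$ be the rows of $Y$. Put
$$
w_{ij}=e^{-\|y_i-y_j\|^2/2},\qquad E(Y)=-\sum_{i,j}w_{ij}. \tag{1}
$$
Write $Z_i=\sum_jw_{ij}$ and $F_i=\sum_jw_{ij}(y_j-y_i)=-\frac12\nabla_{y_i}E$. As in [1], $\mathrm{softmax}_\beta$ is the row-wise softmax with column $j$ reweighted by $\beta_j$. For $\beta_j=e^{-\|y_j\|^2/2}$, the self-attention update is
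$$
Y^{(t+1)}=\mathrm{softmax}_\beta\big(Y^{(t)}Y^{(t)\top}\big)Y^{(t)},
\qquad\text{that is,}\qquad y_i\leftarrow y_i+F_i/Z_i. \tag{2}
$$
It never increases $E$; see [2, 3] or Proposition 5.1. The energy in [1] also contains $\frac12\|Y\|_{\mathcal F}^2$. We omit this term because (2) commutes with translations.

We next define the models to be simulated.

**Definition 2.1.** A map $\mathcal T:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ is a *layer of size $M$* if it is a composition of at most 100 stages. Each stage maps a list of at most $M$ reals to another such list, in one of four ways:

- (a) it applies an affine map with coefficients in $[-M,M]$;
- (b) it appends products of pairs of entries;
- (c) it appends values $f(v)$ of entries $v$, where each $f$ is $M$-Lipschitz and $|f(0)|\le M$;
- (d) it appends the softmaxes of some sublists.

A standard Transformer layer has this form. It may have any number of heads, any mask, positional biases or rotations, residual connections, LayerNorm or RMSNorm, and a ReLU, GELU or gated feed-forward network (FFN). Its size is polynomial in its dimensions, its largest weight, and the reciprocal of the stabilizing constant in the normalization.

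**Definition 2.2.** A sequence $X^{(0)},\dots,X^{(L)}$ *tracks* $\mathcal T_1,\dots,\mathcal T_L$ *at level $M$* if
$$
\|X^{(\ell)}-\mathcal T_\ell(X^{(\ell-1)})\|_\infty\le 1/M
$$
whenever all entries of $X^{(0)},\dots,X^{(\ell-1)}$ lie in $[-M,M]$.

This is the guarantee obtained by running the Transformer itself and rounding its hidden states to $O(\log M)$ bits. A layer of size $M$ also has every larger size, so the accuracy can be made as fine as desired.

### 2.2 Related Work and Limitations

***Energies for Attention.*** Besides [1], energies have been given for cross-attention [4] and for modified or weight-tied Transformer blocks [5, 6]. These works start from an energy and obtain a constrained architecture. Tomihari and Karakida [7] relax some of the constraints and report that energy-based symmetric models are less accurate in their experiments. We determine what such constraints exclude in principle.

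***Clustering Dynamics.*** Update (2) is the Gaussian blurring mean shift algorithm, which converges to a single cluster [2, 3]. Its analogue on the sphere is the basic model in the mathematical theory of Transformers [8, 9]. There, almost every input collapses, possibly after a long metastable phase [10]. Oscillation and chaos have been studied outside the gradient regime [11]. Our construction computes inside the gradient regime, before the collapse.

***Universality with Fixed Weights.*** Looped Transformers with designed weights can run programs [12]. Prompting gives universal approximation for designed [13] and random [14] attention weights. Liu, Andoni and Hsu [15] simulate a target Transformer with a fixed one by encoding the target in the embedding. None of these simulators is required to descend an energy. Our Lemma B.1 uses the same basic device as [13]: write a function as a kernel convolution and discretize it into prompt tokens.

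***Symmetric Networks.*** The closest results in spirit show that symmetric Hopfield networks can simulate asymmetric ones [16, 17]. We borrow two ideas from them: drive the simulation with a clock, and use unequal signal strengths to make a symmetric coupling act in one direction. Those constructions are free to choose their weights, whereas (2) has none.

### 2.3 Key Challenges in Programming a Fixed Energy

1. *Pure Attraction.* Each step replaces tokens by averages. There is no built-in subtraction, amplification or activation.
2. *A Moving Prompt.* Extra tokens obey the same update as the input, so they cannot simply be treated as parameters.
3. *Reciprocity.* A token that reads another also pulls on it.
4. *No Layer Index.* One map is applied at every step, but operations must happen in a prescribed order.

## 3 Programming Descent on the Self-Attention Energy

### 3.1 General Descent Paths

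We first describe a class of trajectories that covers several optimizers at once. Fix a small $\theta>0$. Call $Y$ *dilute* if $\|y_i\|\le\theta^{-1}$ and $Z_i\le1+\theta^{25}$ for all $i$. A locally Lipschitz path $Y(t)$ is a *$\theta$-descent path* if
$$
\|\dot y_i(t)-F_i(Y(t))\|\le\theta^{45}\qquad\text{for all } i, \tag{3}
$$
at almost every $t$ such that $Y$ is dilute throughout $[0,t]$.

**Lemma 3.1.** *Let $\theta$ be smaller than an absolute constant and let $0<\alpha\le1$. Each of the following generates $\theta$-descent paths. Discrete iterates are interpolated linearly, with one step taking time $\alpha$.*

1. *Gradient flow $\dot y_i=F_i$ and gradient descent $y_i\leftarrow y_i+\alpha F_i$.*
2. *Residual self-attention $y_i\leftarrow y_i+\alpha F_i/Z_i$, with an arbitrary error of norm at most $\alpha\theta^{46}$ per token and step. The case $\alpha=1$ includes (2).*
3. *Ordinary softmax attention on the sphere of radius $r=\theta^{-30}$. Lift each initial token to $\hat y_i=(y_i,\sqrt{r^2-\|y_i\|^2})$ and let $\hat m_i=\sum_j\mathrm{softmax}_j(\hat y_i^\top\hat y_j)\hat y_j$. Either replace $\hat y_i$ by $(1-\alpha)\hat y_i+\alpha\hat m_i$ rescaled to norm $r$, or let it flow along the tangential part of $\hat m_i$. The path consists of the first $D$ coordinates.*

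The flow in item 3 is the model (SA) of [8, 9] at inverse temperature $r^2$.

### 3.2 Executing Arithmetic Instructions

A *program* acts on a memory $x\in\mathbb R^{q\times m}$ through instructions $I_1,\dots,I_J$ of the form
$$
x_{jc'}\leftarrow x_{jc'}+g(x_{ic}),\qquad i\ne j,\quad c\ne c', \tag{4}
$$
where $g$ is a polynomial of degree at most two. The program has *size $K$*, for an integer $K\ge2$, if $q$, $m$, $J$ and the absolute values of all coefficients are at most $K$.

**Theorem 3.2.** *There is an absolute integer $C_0$ with the following property. Given a program of size $K$, put $\theta=K^{-C_0}$. There exist $D=m+O(\log K)$, vectors $p_1,\dots,p_q\in\mathbb R^{D-m}$, a prompt of at most $\theta^{-35}$ tokens, and an integer $T_0=O(\theta^{-30})$. The $p_l$ and the prompt tokens have norm $O(\sqrt{\log K})$, and the following holds.*

*Let $\|x\|_\infty\le K$. Consider any $\theta$-descent path starting within $\theta^{46}$, per token, of the memory tokens $(\theta^2x_l,p_l)$ together with the prompt. Let $x^{(a)}$ be $\theta^{-2}$ times the first $m$ coordinates of the memory tokens at time $aT_0$. Then*
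$$
\|x^{(a)}-I_a(x^{(a-1)})\|_\infty\le1/K
$$
*for every $a\le J$ such that $x^{(0)},\dots,x^{(a-1)}$ have entries in $[-K,K]$.*

Each instruction is carried out by one *messenger* token and a cloud of *rail* tokens. The rail tokens are displaced by a distance $R$ in nearly orthogonal directions. They are therefore about $\sqrt2R$ from one another but only about $R$ from the messenger. As a result they barely move, while together they exert a substantial force on the messenger. This resolves Challenge 2.

The rail density is a large constant plus a signed perturbation. The constant confines the messenger to a three-dimensional affine subspace and exerts no force within it. The perturbation supplies a potential of our choice, which resolves Challenge 1. The potential includes a slow starting zone that delays each messenger until its turn, which resolves Challenge 4.

Finally, the messenger passes its source token while carrying a much smaller signal than the memory, so it reads with little disturbance. It passes its target while carrying a much larger signal, so it writes. This resolves Challenge 3.

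## 4 Unfolding General Transformers from a Single Energy

Every layer in Definition 2.1 can be approximated by a numerically stable program of the form (4). Combining this with Theorem 3.2 gives our main result.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal T_1,\dots,\mathcal T_L$ be layers of size $M\ge2$ on $\mathbb R^{n\times d}$, with $L\le M$. There exist*

- *a dimension $D\le d+C\log M$ and positional vectors $p_1,\dots,p_n\in\mathbb R^{D-d}$,*
- *a prompt of at most $M^C$ tokens in $\mathbb R^D$,*
- *a scale $\delta\in[M^{-C},1]$ and a positive integer $T\le M^C$,*

*such that the following holds for every $X\in[-M,M]^{n\times d}$. Start (2) from the tokens $(\delta x_i,p_i)$ together with the prompt. Let $X^{(\ell)}$ be $\delta^{-1}$ times the first $d$ coordinates of the first $n$ tokens after $\ell T$ steps. Then $X^{(0)},\dots,X^{(L)}$ tracks $\mathcal T_1,\dots,\mathcal T_L$ at level $M$. All tokens have norm at most $C\sqrt{\log M}$.*

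Thus the input tokens themselves pass through the Transformer's hidden states, while every step descends (1). The prompt depends on the Transformer but not on its input. The energy depends on neither.

**Remark 4.2.** The proof applies to every $\theta$-descent path, for some $\theta=M^{-O(1)}$. The same prompt therefore works for all the dynamics in Lemma 3.1, read at times $\ell T$. In particular, it works for (SA) at polynomial inverse temperature. It also works if the initial tokens and all iterates of (2) are rounded to $O(\log M)$ bits.

## 5 Reducing the Overhead with One Trainable Matrix

### 5.1 A Full Layer with Exact Descent

The exponent in Theorem 4.1 is large. Most of the overhead disappears if the simulator may have weights. Let $A\in\mathbb R^{D\times D}$ be PSD, and let $B$ have rows $b_j$. Consider
$$
Y^{(t+1)}=\mathrm{ReLU}\Big[\mathrm{softmax}_\beta\big(Y^{(t)}AY^{(t)\top}\big)Y^{(t)}A+B\Big],
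\qquad \beta_j=e^{b_j^\top y_j-\|y_j\|^2/2}. \tag{5}
$$
This is the full layer of [1] with its two symmetric matrices set equal, and with a bias that also enters the reweighting. Define
$$
E_{A,B}(Y)=-\sum_{i,j}\beta_i\beta_j\,e^{y_i^\top Ay_j}.
$$
The usual majorization argument for mean shift [1, 3] gives descent with no exceptional region.

**Proposition 5.1.** *On entrywise nonnegative $Y$, update (5) strictly decreases $E_{A,B}$ unless $Y$ is a fixed point. Without the ReLU, the same holds for all $Y$. In particular, (2) descends $E=E_{I,0}$.*

### 5.2 Simulating Asymmetric, Layer-Dependent Weights

A *ReLU encoder* has $L$ layers on $\mathbb R^{n\times d}$. Each consists of residual unmasked softmax attention with $H$ heads of dimension $d/H$, followed by a residual ReLU FFN of hidden width at most $4d$. The weights are arbitrary and may differ between layers. As in the main text of [1], there is no normalization.

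**Theorem 5.2.** *Consider a ReLU encoder in which $n$, $d$, $L$ and all weight magnitudes are at most $M\ge2$. There is a layer (5) on $2n$ tokens, with $B$ of bounded rank and*
$$
D=O(\sqrt L\,d+LH),
$$
*together with an affine encoding $X\mapsto Y^{(0)}$, a linear readout, and an integer $T=O(H)$, such that the following holds. For every $X\in[-M,M]^{n\times d}$, the state $Y^{(0)}$ is nonnegative and has readout $X$, and the readouts of $Y^{(\ell T)}$ track the encoder at level $M$. All coefficients have magnitude $M^{O(1)}$.*

**Remark 5.3.** The simulator evaluates $O(LH)$ attention maps, as does the encoder. If $L\le(d/H)^2$, then $A$ has $O(Ld^2)$ entries, which is the order of the encoder's own parameter count. For heads of dimension 64, this covers depths up to 4096.

## 6 Consequences and Limits

Boolean gates can correct small errors, so Theorem 4.1 yields exact discrete computation.

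**Corollary 6.1.** *Every Boolean circuit of size $S$ can be evaluated by (2) with $S^{O(1)}$ tokens and steps, in dimension $O(\log S)$ and with $O(\log S)$-bit coordinates. Consequently, polynomially many steps of (2) cannot be predicted to inverse-polynomial accuracy by circuits of polynomial size and polylogarithmic depth, unless every language in $\mathsf{P/poly}$ has such circuits.*

The computation must take place before the tokens collapse. The standard contraction argument [2] quantifies this.

**Proposition 6.2.** *If all initial tokens have norm at most $r$, their diameter after $t$ steps of (2) is at most $2r\exp(-te^{-2r^2})$. Hence any simulation as in Theorem 4.1 with $\delta\ge M^{-O(1)}$ needs $r^2\ge(\frac12-o(1))\log M$ in the worst case, regardless of dimension and prompt length.*

## 7 Conclusion

Up to polynomial overhead and rounding, every Transformer forward pass is part of a descent trajectory of the single energy (1). For model design, this means that requiring energy descent loses no computational power beyond that overhead, and Theorem 5.2 shows that the cost can be small. For interpretation, it means that a decreasing energy says little by itself about what a model computes. The minimizers of (1) are just the collapsed states, and the computation lies in the path toward them.

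Our results concern approximate simulation in an enlarged state space. They do not give an energy on the original hidden states, and they do not identify the output with a minimizer. The energy $E_{A,B}$ need not be bounded below. We also make no claim that training finds these constructions. Determining the smallest possible overhead for the parameter-free energy remains open.

## A Theory Background

### A.1 Nearly Orthogonal Bases

Independent uniform unit vectors $v,v'\in\mathbb R^k$ satisfy $\Pr(|v^\top v'|>1/10)\le2e^{-k/200}$. Let $k=\lceil20000\log(1/\theta)\rceil$ with $\theta$ small. A union bound over random bases shows that there are $\theta^{-35}$ orthonormal bases of $\mathbb R^k$ in which vectors from different bases have inner product at most $1/10$ in absolute value.

### A.2 Gaussian Smoothing

Let $G$ be the standard Gaussian density. For a polynomial $P$, the finite sum $P^\flat=\sum_j(-\Delta/2)^jP/j!$ satisfies $G*P^\flat=P$, where $\Delta$ is the Laplacian. In one dimension, $G*(\sqrt2\,e^{-\tau^2/2})=e^{-\tau^2/4}$.

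### A.3 Bernstein Polynomials

For Lipschitz $f$ on $[0,1]$, the Bernstein polynomial of degree $p$ is uniformly within $\mathrm{Lip}(f)/(2\sqrt p)$ of $f$. Its value at $t$ is $v_0^{p}$ in de Casteljau's recursion
$$
v_j^0=f(j/p),\qquad v_j^{r+1}=(1-t)v_j^r+t\,v_{j+1}^r.
$$

## B Proofs of Section 3 Results

### B.1 The Proof of Lemma 3.1

At a dilute configuration, $\|F_i\|\le2\theta^{24}$ and $\|F_i-F_i/Z_i\|\le2\theta^{49}$.

In item 2, each token moves at most $3\theta^{24}$ during a step, so every $w_{ij}$ changes by a bounded factor. The derivative of $v\mapsto e^{-\|v\|^2/2}v$ has norm at most $(1+\|v\|^2)e^{-\|v\|^2/2}$. Hence $F_i$ changes by $O(\theta^{25-2+24})$ during the step. The error in (3) is therefore at most $\theta^{46}+O(\theta^{47})$.

In item 1, gradient flow is immediate, and gradient descent is a case of item 2 at dilute configurations.

In item 3, the softmax weights are proportional to $e^{-\|\hat y_i-\hat y_j\|^2/2}$ because all norms are equal. While the path is dilute, the last coordinates stay positive and lie within $\theta^{28}$ of $r$. These weights thus equal $w_{ij}(1+O(\theta^{56}))$. The first $D$ coordinates of $\hat m_i-\hat y_i$ are then $F_i/Z_i+O(\theta^{55})$.

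The tangential part of $\hat y_j$ at $\hat y_i$ is
$$
\hat y_j-\hat y_i+\frac{\|\hat y_j-\hat y_i\|^2}{2r^2}\hat y_i,
$$
and its last term contributes $O(\theta^{57})$ to the first $D$ coordinates. This proves the claim for the flow. In the discrete case, the vector before rescaling has squared norm $r^2-O(\alpha\theta^{-2})$. Rescaling changes its first $D$ coordinates by $O(\alpha\theta^{57})$, so item 2 applies. ∎

### B.2 The Construction for Theorem 3.2

Put $\lambda=\log(1/\theta)$. The notation $\tilde O$ hides a factor $c(K\lambda)^c$, where $c$ is absolute and independent of $C_0$. We choose $C_0$ last, so that each quantity $\tilde O(\theta^{1/2})$ below is as small as required. Take $k$ and the bases from A.1, and define $h,\Gamma,\sigma,\Lambda,R$ by
$$
h=\theta^{30},\quad\Gamma=\theta^{-4},\quad\sigma=100\sqrt\lambda,\quad
e^{-\Lambda^2/2}=h\theta,\quad 2k\,e^{-R^2/2}=h^2.
$$
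Then $\Lambda,R=O(\sqrt\lambda)$ and $R^2\le k/2$. We use the slow time $s=ht$. From now on a dot denotes $d/ds$.

***Geometry.*** Split $\mathbb R^D=\mathbb R^m\oplus\mathbb R^k\oplus\mathbb R^k\oplus\mathbb R^k$. The first block holds data. In the second, choose addresses $p_1,\dots,p_q$ of norm $\sigma$. In the third, choose offsets $o_1,\dots,o_J$ of norm $\Lambda$. Within each family, take all pairwise cosines to be at most $1/10$ in absolute value. Memory token $l$ starts at $(\theta^2x_l,p_l,0,0)$.

Fix instruction $a$, written as in (4). We suppress the index $a$ when possible. Let $b=\|p_j-p_i\|/4$, so that $\sigma/3\le b\le\sigma/2$. For $z=(u_1,u_2,\tau)$, define the isometric embedding
$$
\iota(z)=\Big(u_1e_c+u_2e_{c'},\ \ p_i+(\tau-b)\frac{p_j-p_i}{4b},\ \ o_a,\ \ 0\Big).
$$
Its address line meets $p_i$ at $\tau=b$ and $p_j$ at $\tau=5b$. Every other address is at least $0.9\sigma$ from this line, since its projection on $\mathrm{span}(p_i,p_j)$ has squared norm at most $(0.02/0.9)\sigma^2$.

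***Schedule.*** Let $\psi(v)=v^2(6-v)$, and let $\chi$ solve $\dot\chi=\psi(\chi)$ with $\chi(0)=3$. It increases from $0$ to $6$ on $\mathbb R$. Fix an absolute integer $s_0$ with $\chi(-s_0/2)<1/2$ and $\chi(s_0/2)>11/2$. Set $T_0=s_0/h$.

The messenger's intended position along its line is
$$
\bar\tau(s)=b\,\chi\big(s-(a-\tfrac12)s_0\big).
$$
It solves $\dot{\bar\tau}=\Phi'(\bar\tau)$, where $\Phi$ is the quartic with $\Phi(0)=0$ and $\Phi'(\tau)=b\,\psi(\tau/b)$. The five time windows
$$
\mathcal W_r=\{s:|\bar\tau(s)-rb|\le b/2\},\qquad r=1,\dots,5,
$$
are consecutive intervals inside $((a-1)s_0,as_0)$. Define
$$
\gamma_r(\tau)=\begin{cases}e^{-(\tau-rb)^2/2},&r=1,5,\\ e^{-(\tau-rb)^2/4},&r=2,3,4,\end{cases}
\qquad \mu_r=\int_{\mathcal W_r}\gamma_r(\bar\tau(s))\,ds.
$$
Since $\psi\le32$ on $[0,6]$, we have $1/(32b)\le\mu_r\le s_0$. Outside $\mathcal W_r$,
$$
\gamma_r(\bar\tau)\le e^{-b^2/16}\le\theta^{60}. \tag{6}
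$$

***Potential.*** With $u=(u_1,u_2)$, let
$$
V_2=\frac{u_1^2}2\log\frac1{\theta^2\mu_1},\qquad
V_3=\theta^2u_2\,g(u_1/\theta),\qquad
V_4=\frac{u_1^2}2\log\theta+\frac{u_2^2}2\log\frac1{\theta\mu_5}.
$$
These polynomials have coefficients $\tilde O(1)$. Put
$$
U(z)=\Gamma+\Phi(\tau)+\sum_{r=2}^4\mu_r^{-1}\gamma_r(\tau)V_r(u).
$$

**Lemma B.1.** *There is a multiset of $\tilde O(\Gamma/h)$ sites $z_\nu\in[-8b,8b]^3$ such that $\hat U(z)=h\sum_\nu e^{-\|z-z_\nu\|^2/2}$ satisfies*
$$
|\hat U-U|+\|\nabla\hat U-\nabla U\|=\tilde O(\theta^4)\quad\text{on }[-7b,7b]^3.
$$

*Proof.* By A.2, $U=G*\varphi$, where
$$
\varphi=\Gamma+\Phi^\flat(\tau)+\sum_{r=2}^4\sqrt2\,\mu_r^{-1}e^{-(\tau-rb)^2/2}V_r^\flat(u).
$$
We have $|\varphi-\Gamma|\le\tilde O(1)(1+\|z\|)^4$. Hence $0\le\varphi\le2\Gamma$ on $[-8b,8b]^3$, and its integral there is $\tilde O(\Gamma)$. Restricting $\varphi$ to this box changes $U$ and $\nabla U$ on the smaller box by $\tilde O(\Gamma e^{-b^2/4})$.

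Divide the box into $\tilde O(\theta^{-24})$ cubes of side at most $\theta^8$. At the center of each cube place $\lfloor h^{-1}(2\pi)^{-3/2}\int_{\rm cube}\varphi\rfloor$ sites. The Gaussian and its first two derivatives are bounded. Moving the mass to the centers therefore costs $\tilde O(\Gamma\theta^8)$, and rounding costs $\tilde O(h\theta^{-24})$. ∎

***Prompt.*** For each instruction, place a messenger at $\iota(0,0,\bar\tau(0))$. Give each site of each instruction its own basis $\mathcal B_\nu$ from A.1. For that site, include the $2k$ rail tokens
$$
\iota(z_\nu)+(0,0,0,\pm Rv),\qquad v\in\mathcal B_\nu.
$$
There are $N=\tilde O(\theta^{-34})\le\theta^{-35}$ tokens in total, so enough bases are available. All tokens have norm $O(\sqrt\lambda)$.

### B.3 Stability of the Construction

Write the current position of a messenger as $\iota(u,\tau)+\zeta$, with $\zeta$ normal to the image of $\iota$. Let $[0,s^*]$ be the maximal interval within $[0,Js_0]$ on which the following hold.

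- (R1) Every rail token is within $\theta^{10}$ of its position in B.2.
- (R2) Every memory token $l$ is within $\theta^{1/2}$ of $(0,p_l,0,0)$.
- (R3) Every messenger has $\|\zeta\|\le\theta^4$ and $|\tau-\bar\tau|\le\theta^{1/2}$.
- (R4) Every messenger has $\|u\|\le\theta^{1/2}$.

All of these hold strictly at $s=0$. Call a pair of tokens *essential* if it consists of a messenger and its source, its target, or one of its own rail tokens.

**Lemma B.2.** *On $[0,s^*]$ the configuration is dilute, and for almost every $s$ each token obeys*
$$
\dot y_l=h^{-1}\sum_{l':\ \{l,l'\}\text{ essential}}w_{ll'}(y_{l'}-y_l)+O(\theta^{15}). \tag{7}
$$

*Proof.* All distances are $O(\sqrt\lambda)$. Displacements of size $O(\theta^{1/2})$ therefore change each weight by a bounded factor. Up to such a factor, the construction gives the following bounds.

| Pair | Weight |
|---|---|
| two distinct rail tokens | $e^{-0.9R^2}\le h^{3.6}$ |
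| memory token and rail token | $e^{-(\Lambda^2+R^2)/2}\le h^3$ |
| messenger and another instruction's rail token | $e^{-0.9\Lambda^2-R^2/2}\le h^{3.8}$ |
| two memory tokens, or a messenger and an uninvolved memory token | $e^{-0.4\sigma^2}\le h^3$ |
| two messengers | $e^{-0.9\Lambda^2}\le h^{1.8}$ |
| messenger and its own rail token | $h^2$ |
| messenger and its source or target | $h\theta$ |

In any row, the nonessential off-diagonal weights sum to $O(Nh^3+Kh^{1.8})=\tilde O(\theta^{54})$. The essential weights sum to $O(Nh^2+Kh\theta)=\tilde O(\theta^{26})$. This proves diluteness. Dividing (3) by $h$ gives (7). ∎

**Lemma B.3.** *On $[0,s^*]$, rail tokens are displaced by $\tilde O(\theta^{15})$, and memory token $l$ is within $\tilde O(\theta)$ of $(0,p_l,0,0)$. Each messenger satisfies*
$$
\|\zeta\|=\tilde O(\theta^5),\qquad|\tau-\bar\tau|=\tilde O(\theta).
$$
*Its rail contributes $\nabla U(z)+\tilde O(\theta^4)$ to $\dot z$. In particular, (R1)–(R3) hold strictly.*

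*Proof.* By (7), rail tokens have speed $O(\theta^{15})$ and memory tokens have speed $\tilde O(\theta)$. The total slow time is $O(K)$, which proves the first two claims.

The weights between a messenger and its rail, divided by $h$, sum to $\tilde O(\Gamma)$. By (R1), returning the rail tokens to their positions in B.2 changes their force by $\tilde O(\Gamma\theta^{10})$. At those positions, the force is the gradient in $(z,\zeta)$ of
$$
h\sum_\nu e^{-\|z-z_\nu\|^2/2}Q_\nu(\zeta),\qquad
Q_\nu(\zeta)=e^{-\|\zeta\|^2/2}\,\frac1k\sum_{v\in\mathcal B_\nu}\cosh(Rv^\top\zeta_4),
$$
where $\zeta_4$ is the fourth block of $\zeta$. Since $\mathcal B_\nu$ is orthonormal,
$$
Q_\nu=1+\tilde O(\|\zeta\|^2),\qquad
\nabla Q_\nu=-\zeta+\frac{R^2}{k}(0,0,0,\zeta_4)+\tilde O(\|\zeta\|^3).
$$
The force in the $z$ directions is thus $\nabla\hat U+\tilde O(\Gamma\theta^8)=\nabla U+\tilde O(\theta^4)$.

In the normal directions, $R^2\le k/2$ gives $\zeta^\top\nabla Q_\nu\le-\|\zeta\|^2/4$. Also $\hat U\ge\Gamma/2$, and all other forces are $\tilde O(\theta)$. Hence
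$$
\frac d{ds}\|\zeta\|\le-\frac\Gamma8\|\zeta\|+\tilde O(\theta),
$$
which gives $\|\zeta\|=\tilde O(\theta^5)$.

By (R4), $V_r(u)=\tilde O(\theta)$, so $\dot\tau=\Phi'(\tau)+\tilde O(\theta)$. Using (R3),
$$
\frac d{ds}|\tau-\bar\tau|\le\big(\Phi''(\bar\tau)_++O(\theta^{1/2})\big)|\tau-\bar\tau|+\tilde O(\theta).
$$
Now $\Phi''(\bar\tau)=\frac d{ds}\log\psi(\bar\tau/b)$, and $\psi$ is unimodal on $[0,6]$ with maximum $32$. Moreover, $|\frac d{ds}\chi^{-1}|\le6$ for the reciprocal $\chi^{-1}=1/\chi$, so $b/\bar\tau(0)=O(K)$. Consequently,
$$
\int_0^{s^*}\Phi''(\bar\tau)_+\,ds\le\log\frac{32}{\psi(\bar\tau(0)/b)}\le2\log K+O(1).
$$
Grönwall's inequality gives $|\tau-\bar\tau|=\tilde O(\theta)$. ∎

### B.4 The Proof of Theorem 3.2

We work on $[0,s^*]$. Let $\xi_l$ be the data block of memory token $l$. For instruction $a$, identify $u$ with $u_1e_c+u_2e_{c'}$, and let $\Pi$ be the projection onto these two coordinates.

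By Lemma B.3 and (R4), the squared distance from the messenger to its source ($r=1$) or target ($r=5$) is $\Lambda^2+(\bar\tau-rb)^2+\tilde O(\theta)$. The corresponding weight, divided by $h$, is
$$
\omega_r=\theta\,\gamma_r(\bar\tau)\big(1+\tilde O(\theta)\big).
$$
Likewise, $\gamma_r(\tau)=\gamma_r(\bar\tau)(1+\tilde O(\theta))$ for every $r$.

Combine these facts with (6), (7) and Lemma B.3. Up to additive errors $\tilde O(\theta^4)$, every $\dot u$ and $\dot\xi_l$ vanishes, except for the following terms belonging to the current instruction:
$$
\begin{aligned}
&\dot u=\omega_r(\Pi\xi_l-u),\quad\dot\xi_l=\omega_r(u-\xi_l)
&&\text{on }\mathcal W_r,\quad(r,l)=(1,i),(5,j),\\
&\dot u=\mu_r^{-1}\gamma_r(\tau)\nabla V_r(u)
&&\text{on }\mathcal W_r,\quad r=2,3,4.
\end{aligned}
$$
Over their windows, $\omega_r$ integrates to $\theta\mu_r(1+\tilde O(\theta))$ and $\mu_r^{-1}\gamma_r(\tau)$ integrates to $1+\tilde O(\theta)$.

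Suppose $\|x^{(a-1)}\|_\infty\le K$, and write $v=x^{(a-1)}_{ic}$. On entering $\mathcal W_1$, we have $u=\tilde O(\theta^4)$ and $\xi_l=\theta^2x_l^{(a-1)}+\tilde O(\theta^4)$. We follow the five windows.

1. *Read.* Both $u$ and $\xi_i$ stay $\tilde O(\theta^2)$, so both change by $\tilde O(\theta^3)$. Integrating gives
$$
u_1=\theta^3\mu_1v+\tilde O(\theta^4),\qquad u_2=\tilde O(\theta^3).
$$

2. *Amplify.* The equation is linear and multiplies $u_1$ by $(\theta^2\mu_1)^{-1}(1+\tilde O(\theta))$. Additive errors in $u_1$ grow by at most $\tilde O(\theta^{-2})$. Thus
$$
u_1=\theta v+\tilde O(\theta^2),\qquad u_2=\tilde O(\theta^3).
$$

3. *Apply $g$.* Here $\nabla V_3=(\theta u_2g'(u_1/\theta),\ \theta^2g(u_1/\theta))$. As long as $|u_1/\theta-v|\le1$, we have $u_2=\tilde O(\theta^2)$, and $u_1$ changes by only $\tilde O(\theta^3)$. The condition therefore persists, and the window ends with
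$$
u_1=\theta v+\tilde O(\theta^2),\qquad u_2=\theta^2g(v)+\tilde O(\theta^3).
$$

4. *Rescale.* The two coordinates are multiplied by $\theta$ and $(\theta\mu_5)^{-1}$, up to factors $1+\tilde O(\theta)$. Hence
$$
u_1=\tilde O(\theta^2),\qquad u_2=\theta g(v)/\mu_5+\tilde O(\theta^2).
$$

5. *Write.* Both $u$ and $\xi_j$ stay $\tilde O(\theta)$, so both change by $\tilde O(\theta^2)$. Throughout the window, $u-\xi_j=\theta g(v)e_{c'}/\mu_5+\tilde O(\theta^2)$. The change in $\xi_j$ is therefore
$$
\theta^2g(v)e_{c'}+\tilde O(\theta^3).
$$

All other changes to the memory data during $[(a-1)s_0,as_0]$ are $\tilde O(\theta^3)$. Dividing by $\theta^2$ gives
$$
\|x^{(a)}-I_a(x^{(a-1)})\|_\infty=\tilde O(\theta)\le1/K.
$$

It remains to check that $s^*$ does not interrupt the instruction. The estimates above hold up to $s^*$ even if it falls inside a window. They give $\|u\|=\tilde O(\theta)$ throughout. Before and after its own windows, a messenger's $u$ changes by only $\tilde O(\theta^4)$. Thus, if $x^{(0)},\dots,x^{(a-1)}$ are bounded by $K$, then (R4) holds strictly up to $\min(s^*,as_0)$. So do (R1)–(R3), by Lemma B.3. Continuity and induction on $a$ give $s^*\ge as_0$. ∎

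## C Proofs of Section 4 Results

### C.1 Stable Circuits for a Layer

A *quadratic circuit* computes a sequence of values from its inputs. Each new value is a sum of polynomials of degree at most two, each in one earlier value. Affine combinations are of this form, and products follow from $4vv'=(v+v')^2-(v-v')^2$. An *$\eta$-noisy evaluation* perturbs each input and each new value by at most $\eta$.

Call a map on a box of radius $M^{O(1)}$ *stably computable* if the following holds for every $Q\ge M$. There is a circuit with size and coefficients $Q^{O(1)}$, and a tolerance $\eta=Q^{-O(1)}$, such that every $\eta$-noisy evaluation has values $Q^{O(1)}$ and output error at most $1/Q$.

**Lemma C.1.** *If $\mathcal T$ is a layer of size $M$, then $X\mapsto\mathcal T(X)-X$ is stably computable on $[-M,M]^{n\times d}$, with absolute exponents.*

*Proof.* Each stage maps a box of polynomial radius into another. Stable computability is preserved under a bounded number of compositions: run each circuit to the input tolerance of the next. It therefore suffices to treat single stages. Types (a) and (b) are immediate.

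For type (c), rescale the input interval to $[1/4,3/4]$. Use A.3 on $[0,1]$, with a degree $p=Q^{O(1)}$ that gives error at most $1/(2Q)$. In a noisy evaluation the computed argument $t$ still lies in $[0,1]$. Each step of the recursion is then a convex combination plus an error $Q^{O(1)}\eta$. These errors add over the $p$ levels. The error in $t$ is controlled by the Lipschitz constant of $f$. A tolerance $Q^{-O(1)}$ therefore suffices.

For type (d), write a softmax entry as $1/\sum_le^{v_l-v_j}$. Replace $e^z$ by the $2Q$-Lipschitz function $\min(e^z,2Q)$. If this changes the result, both the old and the new result lie in $[0,1/(2Q)]$. The denominator is at least $1$, so the reciprocal can be replaced by the $1$-Lipschitz function $1/\max(z,1)$. This reduces type (d) to a bounded number of stages of types (a) and (c), of size $Q^{O(1)}$. ∎

### C.2 The Proof of Theorem 4.1

Use $m=d+2$ columns, and store $X$ in the first $n$ rows and $d$ columns. All other cells start at zero. For each layer, take the circuit of Lemma C.1 with $Q=2M$.

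Store each circuit value in column $d+1$ of a fresh row. Compute each of its terms into column $d+2$ of another fresh row, and add it from there to the value. When the circuit is finished, add its outputs to $X$. Every operation has the form (4). Pad with instructions having $g=0$, so that all layers use the same number $J_0=M^{O(1)}$ of instructions. Let $J=LJ_0$.

Suppose each instruction is followed by an error of at most $1/K$ in every cell. The total perturbation of any cell, including a cell not yet used, is then at most $J/K$. Consider a layer that starts with its input in $[-M,M]$. As long as all cells are $M^{O(1)}$, its instructions perform an $M^{O(1)}J/K$-noisy evaluation of its circuit.

The program does not depend on $K$. We can therefore choose $K=M^{O(1)}$ so large that:

- the program has size $K$;
- the noise is below the tolerance of Lemma C.1, and $J/K$ is at most $1/(4M)$;
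- $K$ exceeds the resulting bound on all cells.

Induction over the instructions now shows that all cells stay bounded by $K$ for as long as the layer inputs stay bounded by $M$. At each instruction, Theorem 3.2 supplies the assumed error bound. Each such layer ends with error at most $1/(2M)+2J/K\le1/M$.

By Lemma 3.1, update (2) generates a $\theta$-descent path. Take $\delta=\theta^2$ and $T=J_0T_0$. Count the fresh memory rows as part of the prompt, and the two extra columns as part of the positional vectors. The size bounds follow from Theorem 3.2. The norm bound persists because (2) takes convex combinations. ∎

## D Proofs of Section 5 Results

### D.1 The Proof of Proposition 5.1

In this proof let $w_{ij}=\beta_i\beta_je^{y_i^\top Ay_j}$ and $Z_i=\sum_jw_{ij}$. Let $v_i=b_i+A\sum_jw_{ij}y_j/Z_i$ be the pre-activation, and let $\Delta_i=y_i^+-y_i$ be the step. Applying $e^z\ge1+z$ to each summand gives
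$$
E_{A,B}(Y)-E_{A,B}(Y^+)\ge\sum_iZ_i\big(2(v_i-y_i)^\top\Delta_i-\|\Delta_i\|^2\big)+\sum_{i,j}w_{ij}\Delta_i^\top A\Delta_j.
$$
The matrix $(w_{ij})$ is PSD by the Schur product theorem, so the last sum is nonnegative. The ReLU is the projection onto the nonnegative orthant, which contains $y_i$. Hence $(v_i-y_i)^\top\Delta_i\ge\|\Delta_i\|^2$, with equality if there is no ReLU. The energy decreases by at least $\sum_iZ_i\|\Delta_i\|^2$. ∎

### D.2 An Intermediate Machine

The machine has *key tokens* $1,\dots,n$ and *query tokens* $n+1,\dots,2n$. Token $i$ holds a nonnegative vector $z_i$ of dimension $d'=O(d)$. Two coordinates are flags. After every operation they are reset to $(1,0)$ for key tokens and $(0,1)$ for query tokens. There are two kinds of operation.

- *Map.* Set $z_i\leftarrow\mathrm{ReLU}(Wz_i)$ for all $i$, where $W$ is any matrix.
- *Average.* Erase the flags. Replace $z_i$ by the average of the $z_j$, $j\in\mathcal N(i)$, with weights proportional to $\exp(z_i^\top z_j-\|z_j\|^2/2)$. This is allowed only if those $z_j$ have equal coordinate sums.

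The *pair* pattern is $\mathcal N(i)=\mathcal N(n+i)=\{i,n+i\}$. The *cross* pattern is $\mathcal N(i)=\{i\}$ and $\mathcal N(n+i)=\{1,\dots,n\}$. In both, $i\le n$.

**Lemma D.1.** *The machine executes each encoder layer with error at most $1/(2M)$, as long as the layer inputs stay in $[-M-1,M+1]$. Every layer uses the same number $O(H)$ of operations. There are $O(L)$ distinct matrices in total, and all coefficients and stored values are $M^{O(1)}$.*

*Proof.* Store signed numbers as differences of nonnegative coordinates. A bounded number of maps can apply one affine function to key tokens and another to query tokens: compute both, and suppress the unwanted one with a large negative multiple of a flag.

Tokens $i$ and $n+i$ both start with $x_i$, stored as $(x_i+M\mathbf 1,M\mathbf 1)$. At the start of a layer, each forms a record $s_i\in\mathbb R^{4d}$ containing $x_i$ and the queries, keys and values of all heads. Let $\eta=M^{-O(1)}$ be small. Repeat the following steps $H$ times.

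1. Key token $j$ encodes its record as $(\mathbf 1+\eta s_j,\mathbf 1-\eta s_j)$. Query token $n+i$ takes the value $\eta^{-2}\mathbf 1+(\hat q_i,-\hat q_i)/(2\eta)$. Here $\hat q_i$ contains the first head's query $q_i$ in the position of that head's key, and is zero elsewhere.
2. Apply the cross average. Up to a row constant, the logits of query token $n+i$ are $q_i^\top k_j-\eta^2\|s_j\|^2$.
3. Decode the records. Key tokens erase the first head's value slot. Query tokens erase everything except that slot, which now holds the head's output.
4. Double these records, encode each as $(\mathbf 1+\eta s,\mathbf 1-\eta s)$, apply the pair average, and decode. The weights are $\frac12+O(\eta^2\max\|s\|^2)$. Both partners thus obtain the record with the value replaced by the head's output, up to an error $M^{O(1)}\eta^2$.
5. Shift the heads cyclically.

Finally, a bounded number of maps perform the output projection, the FFN and the residual additions.

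No head's output is used by another head, so errors accumulate additively over the loop. Step 4 resets the discrepancy between partners to $M^{O(1)}\eta^2$, so this discrepancy does not grow across layers. The error per layer is therefore $M^{O(1)}\eta^2$, which is at most $1/(2M)$ for suitable $\eta$. The loop uses the same matrices for all heads and layers, and each layer needs $O(1)$ further matrices. ∎

### D.3 The Proof of Theorem 5.2

***Registers.*** Index the distinct matrices by pairs $(a,a')\in\{1,\dots,\rho\}^2$, where $\rho=O(\sqrt L)$. Introduce blocks of coordinates, called registers,
$$
O,\quad S_1,\dots,S_\rho,\quad S'_1,\dots,S'_\rho,\quad G_{\rm pair},\quad G_{\rm cross},\quad G'.
$$
Each has $d'$ data coordinates and four address coordinates. A map operation follows the route $O\to S_a\to S'_{a'}\to O$. An average follows $O\to G_{\rm pair}\to G'\to O$ or $O\to G_{\rm cross}\to G'\to O$. The computation is a walk $r_0,\dots,r_{t_*}$ with $t_*=O(LH)$, in which any three consecutive registers are distinct.

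For a step $r\to r'$, define the data block $A_{r'r}$ as follows. It is the identity for $O\to S_a$, the required matrix $W$ for $S_a\to S'_{a'}$, and the projection erasing the flags for every other step. No edge is used in both directions, so we may set $A_{rr'}=A_{r'r}^\top$.

Let $c_1$ be the operator norm of the resulting off-diagonal matrix. Use the diagonal block $I$ for $G_{\rm pair}$ and $G_{\rm cross}$, and $(1+c_1+2c_1^2)I$ for the other registers. The two exceptional registers are not adjacent. Completing the square shows that the data block of $A$ is at least $\frac12I$ in the PSD order. On the address coordinates let $A$ be the identity, with no coupling to the data.

Give every data coordinate the bias $-M_1$, and add the token's flags to its bias in $O$. Choose $M_1=M^{O(1)}$ to exceed by at least one every entry produced by the data block, on all data bounded by one plus the bound of Lemma D.1.

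***Addresses.*** For a large $P$, let
$$
\pi(\phi)=P(1+\cos\phi,\ 1-\cos\phi,\ 1+\sin\phi,\ 1-\sin\phi).
$$
Token $i$ has address $\pi_i^r=\pi(i/n)$ in register $r$, with two exceptions. In $G_{\rm pair}$, token $n+i$ has address $\pi(i/n)$. In $G_{\rm cross}$, every query token has address $2P\mathbf 1$. The address bias is $\pi_i^r-4P\mathbf 1$.

***Clock.*** Add coordinates indexed by $0,\dots,t_*$. Couple coordinate $t<t_*$ symmetrically to register $r_{t+1}$, with weight $M_1$ on its data and $4P$ on its address. Let the clock block of $A$ be $\kappa\Xi$, where
$$
\Xi_{st}=9\|v\|^2+2\cdot\mathbf 1_{s=t}+6st-3v_s-3v_t,\qquad v_s=s^2+2s.
$$
Since $6|\mathbf 1^\top x|\,|v^\top x|\le9\|v\|^2(\mathbf 1^\top x)^2+\|x\|^2$, we have $\Xi\succeq I$. Thus $A$ is PSD once $\kappa$ is at least twice the squared norm of the clock's coupling block.

For fixed $t\ge1$, the entry $\Xi_{st}$ equals $2\cdot\mathbf 1_{s=t}-3(s-t+1)^2$ plus a constant. It is maximized at $s=t-1$, with margin at least one. Give clock coordinate $t\ge1$ the bias $1-\kappa\Xi_{t-1,t}$. Give coordinate $0$ the bias $-\kappa(1+\max_s\Xi_{s0})$. The rows of $B$ are linear in a bounded number of features of the token index, so $B$ has bounded rank.

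***Invariant.*** We claim that at time $t$ every token has clock vector $e_t$, holds its data and prescribed address in $r_t$, and is zero in all other registers. The encoding sets up this state at $t=0$. The readout decodes the key tokens' data in $O$.

Suppose the claim holds at time $t$, with data within the bound used to choose $M_1$. Attention preserves the common clock vector and averages the contents of $r_t$. The pre-activations are then as follows.

- In $r_{t+1}$, the clock cancels the negative biases. This register receives $A_{r_{t+1}r_t}$ times the averaged data, its prescribed address, and the flags if it is $O$.
- In every other register, the data pre-activations are nonpositive by the choice of $M_1$. The address pre-activations are at most $2P+2P-4P=0$.
- Clock coordinate $t+1$ is not coupled to $r_t$, because $r_{t+2}\ne r_t$. Its pre-activation is exactly $1$.
- Every other clock coordinate receives at most $1-\kappa$, plus a contribution from $r_t$ that is independent of $\kappa$. It is switched off when $\kappa$ is large.

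This proves the claim at time $t+1$.

***Attention.*** The logit from $i$ to $j$ is $y_i^\top Ay_j+b_j^\top y_j-\|y_j\|^2/2$. The clock contributes a constant, because coordinate $t$ is not coupled to $r_t$. The addresses contribute
$$
\pi_i^\top\pi_j+\tfrac12\|\pi_j\|^2-4P\mathbf 1^\top\pi_j.
$$
In units of $P^2$, this takes the following values.

| | $\pi_j=\pi(\phi')$ | $\pi_j=2P\mathbf 1$ |
|---|---|---|
| $\pi_i=\pi(\phi)$ | $2\cos(\phi-\phi')-9$ | $-16$ |
| $\pi_i=2P\mathbf 1$ | $-5$ | $-8$ |

Set $\mathcal N(i)=\{i\}$ in all registers other than $G_{\rm pair}$ and $G_{\rm cross}$. In every register, the address contribution is constant on $\mathcal N(i)$ and smaller by at least $P^2/(2n^2)$ outside it. The data contribution is $M^{O(1)}$, independently of $P$. The total attention outside $\mathcal N(i)$ is therefore at most
$$
\epsilon=2n\exp\big(M^{O(1)}-P^2/(2n^2)\big).
$$

In the two averaging registers, the data contribution is $z_i^\top z_j-\|z_j\|^2/2-M_1\mathbf 1^\top z_j$. Along the machine's run, the last term is constant on $\mathcal N(i)$. Hence attention restricted to $\mathcal N(i)$ reproduces the machine exactly.

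Each restricted step is $M^{O(1)}$-Lipschitz on the bounded data under consideration. The actual data therefore differ from the machine's by at most $M^{O(t_*)}\epsilon$. Since $t_*=O(M^2)$, a choice $P=M^{O(1)}$ makes this smaller than any required inverse polynomial. By induction, it also maintains the data bound assumed in the invariant. Finally choose $\kappa=M^{O(1)}$.

Encoder layers are $M^{O(1)}$-Lipschitz on $[-M-1,M+1]^{n\times d}$. Lemma D.1 now shows that the readouts track the encoder at level $M$. The dimension is
$$
D=(2\rho+4)(d'+4)+t_*+1=O(\sqrt L\,d+LH).\qquad∎
$$

## E Proofs of Section 6 Results

### E.1 The Proof of Corollary 6.1

Assume the circuit uses NAND gates, and use one token with $d=1$ for each wire. Each layer evaluates one gate. It applies to the sum of the gate's inputs a $3$-Lipschitz function that equals $1$ below $4/3$ and $0$ above $5/3$. To every other wire it applies a $3$-Lipschitz function that equals $0$ below $1/3$ and $1$ above $2/3$.

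These layers have size $M=O(S)$, and we may take $M\ge10$. Each removes the error of at most $1/M$ left by its predecessor. Theorem 4.1 and Remark 4.2 therefore give the circuit's output by thresholding one coordinate at $\delta/2$.

Each initial token depends on at most one input bit. A shallow predictor with error below $\delta/4$ would thus give a shallow circuit for the same function. ∎

### E.2 The Proof of Proposition 6.2

Token norms remain at most $r$, so every attention weight is at least $e^{-2r^2}/N$. Each new token is therefore $e^{-2r^2}$ times the common mean plus $1-e^{-2r^2}$ times a convex combination of the tokens. The diameter contracts by the factor $1-e^{-2r^2}$ at every step.

Now simulate $M\ge3$ identity layers on two scalar tokens with values $\pm2$. Tracking forces the final readouts to differ by at least $2$, after at least $M$ steps. Hence
$$
\delta\le r\exp(-Me^{-2r^2}).
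$$
If $r\le M$, this gives $e^{2r^2}\ge M/O(\log M)$. If $r>M$, the claim is immediate. ∎
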